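# Optimal Out-of-Sample Guarantees for Distributionally Robust Federated Learning with Few Samples per Client

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated model is usually deployed on an unknown mixture of the client distributions. Robust methods control the risk of each client separately, so with $N$ samples per client their guarantees stop at order $N^{-1/2}$, however many clients there are. We determine the best possible guarantee for convex Lipschitz losses, in any dimension, with $n\ge N^2$ arbitrary clients. Let $K=\min\{N,\log n\}$. Under all mixtures $\alpha$ simultaneously, one model exceeds the minimax risk by at most $O(\mathsf D(\alpha)N^{-1/2}K^{-3/2})$ plus a small remainder, where $\mathsf D$ is a squared-logarithmic divergence from uniform weights. A matching lower bound holds for every weight profile that is not nearly uniform. In particular, with enough clients and weights of order $1/n$, accuracy $\epsilon$ takes $\Theta(\epsilon^{-1/2})$ samples per client rather than $\epsilon^{-2}$. This remains true when local shifts are modeled by Wasserstein penalties. With hard Wasserstein balls the answer is $\Theta(\epsilon^{-1})$, so the two local models have different statistical costs.

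## 1 Introduction

Federated learning (FL) often involves a very large number of clients, each holding little data (McMahan et al., 2017). Two uncertainties then interact. The risk of an individual client is known only roughly, and the weight that the client will receive at deployment is unknown. For known and well-spread weights, local errors average out. Under a worst-case mixture they do not, because the maximization selects the clients whose risks happen to be overestimated.

Agnostic FL minimizes the worst mixture of empirical risks (Mohri et al., 2019; Deng et al., 2020), and superquantile FL restricts the maximization to capped weights (Pillutla et al., 2024). Stochastic mirror descent gives a dimension-free population error $O(\sqrt{\log n/N})$ for these objectives (Nemirovski et al., 2009). Order $\epsilon^{-2}$ samples per client are necessary if a single client may carry all the weight (Haghtalab et al., 2022). The order $N^{-1/2}$ also appears as the inner-sample bias in nonsmooth conditional stochastic optimization (Hu et al., 2020). Recent work on agnostic FL has mainly addressed communication and participation (Bai et al., 2026; Rahimi and Kalogerias, 2026).

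Liu, Li, You and Cherukuri (2026) treat both uncertainties through mixtures of client-wise Wasserstein balls. They ask how closely the robust value certifies the deployment risk. Their bound is proportional to $2\varepsilon+\delta$, where $\delta$ measures heterogeneity and the radius $\varepsilon$ must cover the sampling error of every client. Their algorithm then replaces the balls by penalties. This leaves open how small the sampling term can be, and whether replacing balls by penalties matters statistically.

The closest statistical results concern scalar parameters. Polynomial approximation and moment matching give optimal estimators of nonsmooth functionals of Gaussian means (Lepski et al., 1999; Cai and Low, 2011). For many coins, each tossed $N$ times, the distribution of their biases can be recovered in Wasserstein distance at rate $1/\sqrt{NK}$ (Tian et al., 2017; Vinayak et al., 2019). Carpentier et al. (2021) use Chebyshev polynomials to estimate the smallest of $n$ Gaussian means at rate $\log^2\kappa/\log^{3/2}n$, when a fraction $1/\kappa$ of the means attain it. Their rate is the scalar Gaussian counterpart of one regime of Corollary 3. The same endpoint effect accelerates the Lanczos method (Kuczyński and Woźniakowski, 1992). These works do not learn a model, and they assume a known noise family.

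In this paper, we find the optimal rates for the learning problem, with unknown client distributions and no dependence on the model or data dimension. Table 1 compares the results. The contributions are the following.

1. We construct one model whose guarantee holds for every deployment mixture. We prove that the guarantee is optimal, up to an absolute constant, for each weight profile outside a small neighborhood of the uniform one.
2. We determine the optimal rate for hard Wasserstein balls and capped weights. With enough clients, balls need quadratically more samples per client than penalties.
3. We give a first-order federated algorithm. It rests on a convex band-limited aggregation function whose tangents can be estimated almost without bias from any bounded losses.

**Table 1.** Excess deployment risk for weights at most $\kappa/n$, with $\kappa\ge2$ fixed. The benchmarks $J^\star\ge J_\kappa$ are defined in (4).

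| Result | Local model | Benchmark | $n\ge N^4$ | $n\ge e^N$ |
|---|---|---|---|---|
| Empirical balls (Remark 1) | no shift | either | $\Omega(N^{-1/2})$ | $\Omega(N^{-1/2})$ |
| Mirror descent | no shift or penalty | either | $O(N^{-1/2})$ | $O(N^{-1/2})$ |
| Corollary 3 | no shift or penalty | $J^\star$ | $\Theta(N^{-1/2}K^{-3/2})$ | $\Theta(N^{-2})$ |
| Theorem 4 | no shift or penalty | $J_\kappa$ | $\Theta((NK)^{-1/2})$ | $\Theta(N^{-1})$ |
| Theorem 4 | hard balls | either | $\Theta((NK)^{-1/2})$ | $\Theta(N^{-1})$ |

**Notations:** We write $[n]=\{1,\dots,n\}$, $\Delta_{n-1}$ for the probability simplex, and $t_\pm=\max\{\pm t,0\}$. Logarithms are natural and $\|\cdot\|$ is Euclidean. The symbols $c,C,n_0,K_0$ denote positive absolute constants, and $c,C$ may change between lines. A real function has *type* $\omega$ if it extends to an entire function of exponential type at most $\omega$. Throughout,
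$$
K=\min\{N,\log n\},\qquad \sigma=\sqrt{K/N},\qquad r=\sigma/K^2=N^{-1/2}K^{-3/2}.
$$

## 2 Problem statement

There are $n\ge3$ clients with independent datasets. Client $i$ holds $N$ independent samples from an unknown distribution $\mathbb P_i$ on a compact metric space $(\Xi,d)$. The distributions are fixed and arbitrary. We assume neither a prior nor any similarity between them.

**Assumption 1.** The model set $\mathcal X$ is a compact convex subset of a Euclidean space, with diameter at most one. The loss $\ell:\mathcal X\times\Xi\to[-1,1]$ is continuous, and it is convex and $1$-Lipschitz in $x$.

### 2.1 Within-client distributional ambiguity

We center the local models at the true distributions. They therefore describe deployment shifts only, while sampling error is the quantity to be bounded. The *penalty model* is
$$
R_i(x)=\sup_{\mathbb Q}\big\{\mathbb E_{\mathbb Q}\ell(x,\xi)-\rho_iW_p^p(\mathbb Q,\mathbb P_i)\big\}=\mathbb E_{\mathbb P_i}\ell_i(x,\zeta),\tag{1}
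$$
where $\ell_i(x,\zeta)=\max_\xi\{\ell(x,\xi)-\rho_id(\zeta,\xi)^p\}$ (Sinha et al., 2018). Each $\ell_i$ satisfies Assumption 1. We allow $\rho_i=\infty$, which gives the ordinary risk. The *ball model* is
$$
R_i(x)=\sup\big\{\mathbb E_{\mathbb Q}\ell(x,\xi):W_1(\mathbb Q,\mathbb P_i)\le\varepsilon_i\big\}.\tag{2}
$$
For (2) we also assume that $\varepsilon_i\in[0,1]$, that $\Xi$ has diameter at most one, and that $\ell$ is $1$-Lipschitz in $\xi$.

### 2.2 Cross-client mixture uncertainty

The deployment weights $\alpha^\star\in\Delta_{n-1}$ are unknown. We measure the concentration of a weight vector by
$$
\mathsf D(\alpha)=\frac1n\sum_{i=1}^n\psi(n\alpha_i),\qquad
\psi(w)=\begin{cases}(w-1)^2,&0\le w\le2,\\ w\min\{\log w,K\}^2,&w>2.\end{cases}\tag{3}
$$
It vanishes at uniform weights and has order $K^2$ at a vertex. For $\kappa\in[2,n]$, the capped mixtures form the set $\mathcal A_\kappa=\{\alpha\in\Delta_{n-1}:\max_i\alpha_i\le\kappa/n\}$.

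### 2.3 Problem formulation

A learner maps the data, possibly at random, to a model $\hat x$. Its out-of-sample performance is $J^{\mathtt{OSP}}=\sum_i\alpha_i^\star R_i(\hat x)$. Define
$$
F_\kappa(x)=\max_{\alpha\in\mathcal A_\kappa}\sum_i\alpha_iR_i(x),\qquad J_\kappa=\min_xF_\kappa(x),\qquad J^\star=J_n=\min_x\max_iR_i(x).\tag{4}
$$
Thus $J^\star$ is the population value of the problem of Liu et al. (2026). We study two questions.

1. How far above $J^\star$ must the deployment risk lie, as a function of $n$, $N$ and $\alpha^\star$?
2. How does the answer change under hard balls, or against the smaller benchmark $J_\kappa$?

## 3 Out-of-sample performance guarantees

### 3.1 The optimal guarantee for every mixture

The learner in the first result needs no information about $\alpha^\star$.

**Theorem 1 (Simultaneous Guarantee).** Consider model (1) under Assumption 1, with $n\ge N^2$. There is a learner returning $\hat x$ and a number $\hat J$ such that, with probability at least $1-e^{-2K}$,
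$$
\hat J\le J^\star+Cre^{-K/30}\quad\text{and}\quad
\sum_i\alpha_iR_i(\hat x)\le\hat J+Cr\,\mathsf D(\alpha)\quad\text{for all }\alpha\in\Delta_{n-1}.
$$

*Proof.* See Appendix B.1.

The converse allows the learner to see all data and to know the deployment weights up to their order.

**Theorem 2 (Lower Bound for Every Weight Profile).** Let $n\ge n_0$, $N\ge1$ and $\mathsf D(\alpha)\ge n^{-1/30}$. There is a loss satisfying Assumption 1, with $\mathcal X=\Xi=[0,1]$ and no local shift, that has the following property. For every learner, there are client distributions and a rearrangement $\alpha^\star$ of $\alpha$ such that
$$
\Pr\big(J^{\mathtt{OSP}}\ge J^\star+cr\,\mathsf D(\alpha)\big)\ge1/3 .
$$

*Proof.* See Appendix C.2.

The two theorems match whenever $\mathsf D(\alpha)\ge e^{-K/30}$. Below, an *optimal error* means upper and lower bounds with these probabilities.

**Corollary 3 (Samples per Client).** Let $n\ge\max\{n_0,N^2\}$ and $2\le\kappa\le n$. In model (1), the optimal error $F_\kappa(\hat x)-J^\star$ has order $\min\{1,r\log^2\kappa\}$. Within this range of $n$, the sample size needed for error $\epsilon\le c$ is therefore
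$$
N=\Theta\Big(\frac{\log\kappa}{\sqrt\epsilon}+\frac{\log^4\kappa}{\epsilon^2\log^3n}\Big).
$$

*Proof.* See Appendix B.2.

**Remark 1 (Empirical Balls).** Balls around the empirical distributions, with any common radius $\varepsilon\le1/2$, do not attain this rate. Take $\mathcal X=[0,1]$, $\Xi=[-1,1]^2$ with the maximum norm, and $\ell=\frac12(x\xi_1+(1-x)\xi_2)$. At every client, let $\xi_1=\pm\frac12$ with equal probability and $\xi_2=1/(4\sqrt N)$.

Each ball adds $\varepsilon/2$ to the empirical loss. As $n\to\infty$, the larger half of the sample means of $\xi_1$ has average at least $1/\sqrt{8N}>\xi_2$, by Khintchine's inequality. For every $\kappa\ge2$, the empirical robust solution is then $x=0$. Its ordinary risk exceeds the optimum by $1/(8\sqrt N)$.

**Remark 2 (Certificates and Heterogeneity).** If $|R_i-R_j|\le\delta$ for all $i,j$, then $J^\star\le J^{\mathtt{OSP}}+\delta$. For $\alpha^\star\in\mathcal A_\kappa$, the number $\hat J+Cr\log^2\kappa$ is thus a certificate that exceeds $J^{\mathtt{OSP}}$ by at most $\delta+O(r\log^2\kappa)$. All our hard instances satisfy $W_1(\mathbb P_i,\mathbb P_j)\le\sigma/100$. A heterogeneity bound of that size or larger does not improve the excess-risk rates.

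### 3.2 Hard balls and the smaller benchmark

**Theorem 4 (Optimal Rate for Wasserstein Balls).** Let Assumption 1 hold, $n\ge n_0$ and $2\le\kappa\le n$. Put $e_\kappa=\min\{1,\log\kappa/\sqrt{NK}\}$.

(i) Suppose that $n\ge N^4$ and $\kappa\le n^{1/200}$. In either local model, some learner achieves $F_\kappa(\hat x)\le\hat J\le J_\kappa+Ce_\kappa$ with probability at least $1-e^{-2K}$.

(ii) There is a loss without local shift for which every learner, on some client distributions, has $F_\kappa(\hat x)\ge J_\kappa+ce_\kappa$ with probability at least $1/3$.

(iii) In model (2) with all $\varepsilon_i=1/8$, the same lower bound holds even with $J^\star$ in place of $J_\kappa$.

*Proof.* See Appendices B.3 and C.3.

The exponents have a common origin. With $N$ samples, a client can estimate polynomials of degree $N$ in its risk without bias, and many clients can average away the variance. Such polynomials resolve an endpoint of an interval at scale $N^{-2}$, but an interior point only at scale $N^{-1}$. At the minimax model, all risks lie on one side of $J^\star$, so Theorem 1 is an endpoint problem. A hard transport budget creates an interior kink in the dependence of $R_i$ on $\mathbb P_i$.

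## 4 Band-limited reformulation and algorithm design

### 4.1 A convex aggregation function

For $a\ge1$, let $U$ have density proportional to
$$
g(y)=\Big(\frac{\sinh\sqrt z}{\sqrt z}\Big)^6,\qquad z=y\Big(2-\frac y{a^2}\Big).
$$
This is a power of the Fourier transform of the Kaiser window (Kaiser and Schafer, 1980). It is nonnegative and symmetric about $a^2$. Put $\Lambda_a=1/\Pr(U\le0)$. Given $\Lambda\in[2,\Lambda_a]$, choose $u_0\in[0,a^2]$ with $\Pr(U\le u_0)=1/\Lambda$, and define
$$
\Phi(t)=\Lambda\int_0^t\Pr(U\le u_0+v)\,dv,\qquad \varphi(w)=\sup_t\{wt-\Phi(t)\},\qquad \Psi(t)=t\Phi'(t)-\Phi(t).
$$

**Lemma 5 (Aggregation Function).**

(i) We have $e^a\le\Lambda_a\le e^{6a}$ and $\Lambda_a\mathbb EU_-\le4$.

(ii) The function $\Phi$ is convex and nondecreasing, with $\Phi(t)\le\Lambda t_+$. On $[0,\Lambda]$ we have $0\le\varphi(w)\le5a^2(1+w)$. The functions $g,\Phi',\Psi$ have type $6/a$, with $0\le\Phi'\le\Lambda$ and $0\le\Psi\le5a^2\Lambda$.

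(iii) If $\Lambda=\Lambda_a$ and $a\le K$, then $\varphi\le C\psi$ on $[0,\cosh a]$.

*Proof.* See Appendix A.1.

For a level $\eta\in[-1,1]$ and a scale $\lambda>0$, consider the convex function
$$
H_\eta(x)=\frac\lambda n\sum_i\Phi\Big(\frac{R_i(x)-\eta}\lambda\Big).\tag{5}
$$
As in the duality for optimized certainty equivalents (Ben-Tal and Teboulle, 2007), it controls mixtures through Fenchel's inequality
$$
w(\theta-\eta)\le\lambda\Phi\big((\theta-\eta)/\lambda\big)+\lambda\varphi(w).\tag{6}
$$
Let $f_1(\theta)=\Phi'((\theta-\eta)/\lambda)$ and $f_2(\theta)=\lambda\Psi((\theta-\eta)/\lambda)$. Equality holds in (6) at $w=f_1(\theta)$, and then $\lambda\varphi(w)=f_2(\theta)$.

To estimate $f_1$ and $f_2$ at an unknown risk, we use an operator form of the Poisson estimator (Beskos et al., 2006). Set
$$
\omega=\sqrt{NK}/60,\qquad \nu=N/12,\qquad T=\lfloor\min\{n^{2/3},e^{N/2}\}\rfloor .
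$$
Write $\partial_Z$ for differentiation in the direction $Z$.

**Lemma 6 (Distribution-Free Debiasing).** Let $Z_1,Z_2,\dots$ be i.i.d. vectors with mean $\theta$ and $\|Z_j\|_1\le b$. Let $f$ be a product of bounded functions of type $\omega/b$, one for each coordinate. For an independent $M\sim\mathrm{Poisson}(\nu)$, define
$$
\hat f=\Big[\prod_{j=1}^M(1+\nu^{-1}\partial_{Z_j})f\Big](0).
$$
Then $\mathbb E\hat f=f(\theta)$. Moreover, $|\hat f|\le e^{K/100}\|f\|_\infty$ when $M<N/2$, and $\mathbb E[|\hat f|;M\ge N/2]\le e^{-N/4}\|f\|_\infty$.

*Proof.* See Appendix A.2.

### 4.2 Algorithm design

At an iterate $x_t$, let $\tau_i(x;\zeta)$ be an affine minorant of $\ell_i(x,\zeta)$ that is exact at $x_t$ and has slope of norm at most one. Clients answer two kinds of requests.

**Probes.** The client draws $M$. It returns $L_t=0$ if $M\ge N/2$ or if it has been probed before. Otherwise it computes $\hat f_1,\hat f_2$ from the losses at $x_t$ of its first $M$ samples. With $\zeta'$ denoting sample number $\lceil N/2\rceil$, it returns
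$$
L_t(x)=\hat f_1\cdot\big(\tau_i(x;\zeta')-\eta\big)-\hat f_2.\tag{7}
$$
Unlike a mixture weight, $\hat f_1$ may be negative.

**Audits.** Every client takes an unused sample $\zeta$ from its last $\lfloor N/2\rfloor$ samples and returns $\tau_i(\cdot;\zeta)$. Audits are rare, and they protect against mixtures that concentrate on very few clients.

**Algorithm 1.** The inputs are a bound $B$ and an index set $\mathcal J$, equal to $\{0\}\cup[n]$ with audits and to $\{0\}$ without them. Run the following for every $\eta\in\{-1,-1+1/T,\dots,1\}$, using the same random draws and samples at all levels. Start from any $x_1\in\mathcal X$ and the uniform distribution $\beta_1$ on $\mathcal J$. For $t=1,\dots,T$:

1. Probe a uniformly random client and set $A_t^0=L_t/(B\sqrt T)$.
2. If audits are enabled, hold one with probability $N/(16T)$. Set $A_t^i=(\tau_i(\cdot;\zeta)-\eta)/\sqrt N$ if it is held, and $A_t^i=0$ otherwise.
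3. Update
$$
x_{t+1}=\mathrm{Proj}_{\mathcal X}\Big(x_t-\sum_{j\in\mathcal J}\beta_{t,j}\nabla A_t^j\Big),\qquad \beta_{t+1,j}\propto\beta_{t,j}e^{\sqrt KA_t^j(x_t)}.
$$

Return $\bar x_\eta=T^{-1}\sum_tx_t$ and $\Gamma_\eta=\max_{j\in\mathcal J}\sum_tA_t^j(x_t)$. If the audit samples run out, the output is arbitrary.

## 5 Convergence analysis

Let $\mathbb E_t$ denote expectation given the history before step $t$.

**Lemma 7 (Probe Accuracy).** Let $\lambda=6/(a\omega)$, $\lambda a^2\le2$ and $B=13\Lambda e^{K/100}$. In model (1), for all $x\in\mathcal X$,
$$
\begin{gathered}
|L_t(x)|\le B,\qquad\|\nabla L_t\|\le B,\\
\mathbb E_tL_t(x)\le H_\eta(x)+2B/\sqrt T,\qquad \mathbb E_tL_t(x_t)\ge H_\eta(x_t)-2B/\sqrt T.
\end{gathered}\tag{8}
$$

*Proof.* See Appendix A.3.

The next result applies to any convex functions $H_\eta$ and affine probes satisfying (8). Define $G^0_\eta=\sqrt TH_\eta/B$ and $G^i_\eta=\sqrt N(R_i-\eta)/16$.

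**Proposition 8 (Convergence of Algorithm 1).** Let $K\ge K_0$ and $n\ge N^2$. Suppose that audits are enabled only in model (1) and only if $N\ge10\log n$. There is an absolute constant $C_1$ such that, for any fixed $x^\circ\in\mathcal X$, with probability at least $1-e^{-2K}$ all levels satisfy
$$
\max_{j\in\mathcal J}G^j_\eta(\bar x_\eta)-C_1\sqrt K\le\Gamma_\eta\le\max_{j\in\mathcal J}G^j_\eta(x^\circ)+C_1\sqrt K .
$$

*Proof.* See Appendix A.4.

## 6 Conclusion

Robust federated learning does not require an accurate estimate of any individual client's risk. Under local penalties, the optimal price of an unknown mixture is $\mathsf D(\alpha^\star)N^{-1/2}K^{-3/2}$. Under hard balls and weights of order $1/n$, it is $(NK)^{-1/2}$. The lower bounds also rule out a linear statistical speedup: additional clients help only through $\log n$, and they stop helping at $n=e^N$.

Some regimes remain open. The upper bounds require $n\ge N^2$ or $n\ge N^4$, and Theorem 4(i) restricts $\kappa$. We have not determined the rates under heterogeneity bounds much smaller than $\sigma$. The constants are large, and neither they nor the communication cost have been optimized.

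# Appendix

## A Proofs for the algorithm

We use two classical facts about a bounded real function $f$ of type $\omega$ (Duffin and Schaeffer, 1937; Boas, 1954):
$$
f'(t)^2+\omega^2f(t)^2\le\omega^2\|f\|_\infty^2\quad(t\in\mathbb R),\qquad |f(z)|\le e^{\omega|\operatorname{Im}z|}\|f\|_\infty\quad(z\in\mathbb C).\tag{9}
$$

### A.1 Proof of Lemma 5

The function $g$ is entire, with $|g(y)|\le e^{6\sqrt{|z|}}\le e^{6(|y|/a+a)}$. It therefore has type $6/a$. Integration and multiplication by polynomials preserve type, so $\Phi'$ and $\Psi$ have this type too.

For $y<0$ we have $g(y)\le\min\{1,(2|y|)^{-3}\}$. On $[-1/3,0]$ we have $|z|\le1$, so $g\ge(\sin1)^6\ge1/3$. Hence
$$
m_0:=\int_{-\infty}^0g\in\Big[\frac19,\frac34\Big],\qquad \int_{-\infty}^0|y|g(y)\,dy\le\frac38,
$$
which gives $\Lambda_a\mathbb EU_-\le27/8$.

On $[0,a^2]$ we have $y\le z\le a^2$. Since $\sinh v/v\ge\cosh(v/2)$ and $\cosh^4(v/2)\ge\cosh v$, it follows that $g(y)\ge\cosh\sqrt y$ there. Thus
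$$
\Lambda_a\Pr(U\le y)=1+\frac1{m_0}\int_0^yg\ge\cosh\sqrt y,\qquad 0\le y\le a^2.\tag{10}
$$
At $y=a^2$ this yields $\Lambda_a\ge2\cosh a\ge e^a$. Also $\Lambda_a\le2+18a^2(\sinh a/a)^6\le e^{6a}$. This proves (i).

We have $\Phi(0)=0$, and $\Phi'$ increases from $0$ to $\Lambda$. Furthermore,
$$
\varphi(0)=\Lambda\mathbb E(u_0-U)_+\le u_0+4,\qquad \varphi(\Lambda)=\Lambda\mathbb E(U-u_0)_+\le\Lambda(a^2+4).
$$
Convexity of $\varphi$ and the identity $\Psi=\varphi\circ\Phi'$ give (ii).

In (iii) we have $u_0=0$, $\varphi(1)=0$ and $\varphi'=(\Phi')^{-1}$. For $1\le w\le\cosh a$, (10) gives
$$
\varphi(w)\le(w-1)\operatorname{arccosh}^2w\le(w-1)\min\{2(w-1),\log^2(2w)\}\le4\psi(w).
$$
Since $\Phi''\ge4/9$ on $[-1/3,0]$, we have $\varphi(w)\le\frac98(1-w)^2$ on $[8/9,1]$. On $[0,8/9]$ we have $\varphi(w)\le\varphi(0)\le4\le324\psi(w)$. ∎

### A.2 Proof of Lemma 6

Finite sums of products of the stated form are closed under differentiation, by (9). The restriction of such a function $h$ to a line with direction $Z_j$ is bounded and has type $\omega$. By (9) and Cauchy–Schwarz,
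$$
\|h+\nu^{-1}\partial_{Z_j}h\|_\infty\le(1+\omega^2/\nu^2)^{1/2}\|h\|_\infty .
$$
Therefore $|\hat f|\le(1+\omega^2/\nu^2)^{M/2}\|f\|_\infty$. As $\omega^2/\nu^2=K/(25N)$, the factor is at most $e^{K/100}$ when $M<N/2$. For the tail,
$$
\mathbb E[2^{M/2};M\ge N/2]\le e^{-N/2}\mathbb E(\sqrt2e)^M=e^{-N/2+\nu(\sqrt2e-1)}\le e^{-N/4}.
$$
Independence gives $\mathbb E[\hat f\mid M]=(1+\nu^{-1}\partial_\theta)^Mf(0)$. Since $\mathbb E\binom Mj=\nu^j/j!$, we obtain $\mathbb E\hat f=\sum_j\partial_\theta^jf(0)/j!=f(\theta)$. The sums converge absolutely because $|\partial_\theta^jf(0)|\le\omega^j\|f\|_\infty$. ∎

### A.3 Proof of Lemma 7

The functions $f_1,f_2$ have type $\omega$ and are bounded by $\Lambda$ and $10\Lambda$. Also $|\tau_i-\eta|\le3$ on $\mathcal X$. Lemma 6 with $b=1$ gives the first line of (8).

Consider an ideal probe with unlimited fresh samples and no truncation. For client $i$, put $w=f_1(R_i(x_t))\ge0$. The mean of (7) is then
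$$
w\big(\mathbb E\tau_i(x;\zeta')-\eta\big)-\lambda\varphi(w)\le w(R_i(x)-\eta)-\lambda\varphi(w)\le\lambda\Phi\big((R_i(x)-\eta)/\lambda\big),
$$
with equality at $x=x_t$. Truncation changes the mean by at most $Be^{-N/4}$. Previously probed clients change the average over $i$ by at most $BT/n$. The probe samples of all other clients are independent of the history. Both errors are at most $B/\sqrt T$. ∎

### A.4 Proof of Proposition 8

Imagine an unlimited supply of audit samples. When audits are enabled, their number is binomial with mean $N/16$. It is below $N/2$ except with probability $(e/8)^{N/2}\le n^{-5}$, and on that event the extra supply is not used.

Let $b_t$ indicate an audit, and put $c_t=T^{-1/2}+3b_tN^{-1/2}$. This number bounds $\|\nabla A_t^j\|$, and it bounds $|A_t^j|$ on $\mathcal X$. We have $c_t\le4/\sqrt K$ and $\sum_t\mathbb E_tc_t^2\le4$. On the event above, $\sum_tc_t^2\le11$. The regret bounds for exponential weights and projected gradient descent (Cesa-Bianchi and Lugosi, 2006; Zinkevich, 2003) give
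$$
\Gamma_\eta-\sum_{t,j}\beta_{t,j}A_t^j(x_t)\le\frac{\log|\mathcal J|}{\sqrt K}+\frac{\sqrt K}2\sum_tc_t^2,\qquad
\sum_{t,j}\beta_{t,j}\big(A_t^j(x_t)-A_t^j(x^\circ)\big)\le\frac12+\frac12\sum_tc_t^2 .
$$
Since $\log|\mathcal J|\le K+1$, both right sides are at most $C\sqrt K$.

Consider the sums $\sum_tA_t^j(x_t)$ and $\sum_{t,j}\beta_{t,j}A_t^j(x^\circ)$. By Freedman's (1975) inequality, each differs from the sum of its conditional means by more than $z\sqrt K$ with probability at most $2\exp(-z^2K/(8+6z))$. Over all levels there are $(2T+1)(|\mathcal J|+1)\le e^{3K}$ such sums. A large absolute $z$ controls all of them with the required probability.

Finally, (8) and the audit rule give
$$
\mathbb E_tA_t^j(x^\circ)\le\big(G_\eta^j(x^\circ)+2\big)/T,\qquad \mathbb E_tA_t^j(x_t)\ge\big(G_\eta^j(x_t)-2\big)/T .
$$
The first inequality yields the upper bound on $\Gamma_\eta$. The second, with convexity of $G_\eta^j$, yields the lower bound. ∎

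## B Proofs of the out-of-sample guarantees

If $K<K_0$ and $n\ge N^2$, then $N$ is bounded, and the upper bounds hold with $\hat J=1$. We therefore assume $K\ge K_0\ge400$.

### B.1 Proof of Theorem 1

Take $a=K/200$, $\Lambda=\Lambda_a$ and $\lambda=6/(a\omega)=72000\,r$. Then $\lambda a^2=1.8\sigma\le2$, so Lemma 7 applies with $B\le13e^{K/25}$. Enable audits exactly when $N\ge10\log n$. Let $\eta$ be the smallest level with $\Gamma_\eta\le C_1\sqrt K$, or $\eta=1$ if there is none. Return
$$
\hat x=\bar x_\eta,\qquad \hat J=\eta+\epsilon_0,\qquad \epsilon_0=2C_1B\sqrt{K/T}.
$$
Since $n\ge N^2$, we have $n^{-1/3}\le N^{-1/2}e^{-K/12}$. Hence $T^{-1/2}\le CN^{-1/2}e^{-K/12}$ and $1/T\le\epsilon_0\le Cre^{-K/30}$.

Apply Proposition 8 with a minimizer $x^\circ$ of $\max_iR_i$. At every level at least $J^\star$, all the values $G^j(x^\circ)$ are nonpositive. Thus $\eta\le J^\star+1/T$, which proves the bound on $\hat J$.

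The proposition also gives $H_\eta(\hat x)\le\epsilon_0$. With audits it gives $\max_iR_i(\hat x)-\eta\le C\sigma$. Without audits this last bound is trivial, because $\sigma^2\ge1/10$.

Fix $\alpha$, and put $w_i=n\alpha_i$ and $\bar w=\cosh a$. Apply (6) with the weight $\min\{w_i,\bar w\}$, and use the bound $C\sigma$ for the remaining weight. Averaging over $i$ gives
$$
\sum_i\alpha_iR_i(\hat x)\le\eta+H_\eta(\hat x)+\frac1n\sum_i\Big[\lambda\varphi(\min\{w_i,\bar w\})+C\sigma(w_i-\bar w)_+\Big].
$$
For $w_i\le\bar w$, the bracket is at most $Cr\psi(w_i)$ by Lemma 5(iii). For $w_i>\bar w$, we have $\psi(w_i)\ge\psi(\bar w)$ and $\psi(w_i)\ge cK^2w_i$. Since $\sigma=rK^2$, the same bound holds. ∎

### B.2 Proof of Corollary 3

Put $s=\log\kappa$. On $\mathcal A_\kappa$ we have $\mathsf D\le1+\min\{s,K\}^2$. Uniform weights on $\lceil n/\kappa\rceil$ clients have $\mathsf D\ge c\min\{s,K\}^2$. Theorems 1 and 2 therefore give the order $r\min\{s,K\}^2$. This equals $\min\{1,rs^2\}$, because $s>K$ forces $K=N$. The formula for $N$ follows from $r=\max\{N^{-2},N^{-1/2}\log^{-3/2}n\}$. ∎

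### B.3 Proof of Theorem 4(i)

The ball risk is nonlinear in $\mathbb P_i$. We perturb the transport budget at random, which turns the objective into an integral of band-limited functions of two expectations.

Take $a=\max\{1,\log\kappa\}$, $\Lambda=\kappa$ and $\lambda=42/(a\omega)$. We may assume $a\le K/200$ and $\lambda a^2\le1/2$. Otherwise $\kappa\le n^{1/200}$ implies $e_\kappa\ge c$, and the claim is trivial. Note that $\lambda a^2\le Ce_\kappa$.

*Step 1: a smoothed objective.* Wasserstein duality (Gao and Kleywegt, 2023) gives $R_i(x)=\min_{\mu\in[0,1]}\mathbb E_{\mathbb P_i}h_i^0(x,\mu,\zeta)$, where
$$
h_i^0(x,\mu,\zeta)=\mu\varepsilon_i+\max_\xi\{\ell(x,\xi)-\mu d(\zeta,\xi)\}.
$$
Multipliers above one are unnecessary because $\ell$ is $1$-Lipschitz in $\xi$. In model (1), take $h_i^0=\ell_i$. In both cases $h_i^0$ is jointly convex in $(x,\mu)$ and $1$-Lipschitz in each of them. Extend it to the whole space by
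$$
\min_{x'\in\mathcal X,\ \mu'\in[0,1]}\{h_i^0(x',\mu',\zeta)+\|x-x'\|+|\mu-\mu'|\},
$$
and convolve with a smooth density supported in the ball of radius $1/n$. Call the result $h_i$, and put $\bar h_i=\mathbb E_{\mathbb P_i}h_i$. Smoothing changes values by at most $2/n$. On $\mathcal X\times[-1,2]$ we have $|h_i|\le4$, and $\partial_\mu h_i$ increases from $-1$ to $1$ over $[-1,2]$.

The function $m_i(u,x)=\min_{\mu\in[-1,2]}\{\bar h_i(x,\mu)-u\mu\}$ is convex in $x$, and
$$
R_i(x)-2|u|-2/n\le m_i(u,x)\le R_i(x)+u_-+2/n.\tag{11}
$$
Let $\mathsf p(u)$ be the multiple of $g(u/\lambda)$ with $\int_{-1}^1\mathsf p=1$. It has type $\omega/7$. We have $\Pr(|\lambda U|\le1)\ge1-2/\Lambda_a>1/4$. Applying (9) to the distribution function of $\lambda U$ therefore gives $\|\mathsf p\|_\infty\le\omega$. Lemma 5(i) gives $\kappa\int_{-1}^1u_-\mathsf p\le16\lambda$ and $\int_{-1}^1|u|\mathsf p\le C\lambda a^2$.

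Replace (5) by the convex function
$$
H_\eta(x)=\frac\lambda n\sum_i\int_{-1}^1\Phi\Big(\frac{m_i(u,x)-\eta}\lambda\Big)\mathsf p(u)\,du .
$$
From (6), (11) and Lemma 5(ii), we obtain
$$
F_\kappa(x)-Ce_\kappa\le\eta+H_\eta(x)\le\eta+\frac\kappa n\sum_i(R_i(x)-\eta)_++Ce_\kappa.\tag{12}
$$

*Step 2: probes.* For each $\mu\in[-1,2]$, let $Z(\mu,\zeta)=(h_i-\mu\partial_\mu h_i,\ \partial_\mu h_i)$, evaluated at $(x_t,\mu,\zeta)$. Then $\|Z\|_1\le7$. Let $\hat f_k(\mu)$ be the estimator of Lemma 6 for the function $f_k(z_1)\mathsf p(z_2)$, for $k=1,2$. Using two further samples $\zeta',\zeta''$, replace (7) by
$$
L_t(x)=\int_{-1}^2\Big\{\hat f_1(\mu)\big[Z_1(\mu,\zeta')+\langle\nabla_xh_i(x_t,\mu,\zeta'),x-x_t\rangle-\eta\big]-\hat f_2(\mu)\Big\}\partial_\mu^2h_i(x_t,\mu,\zeta'')\,d\mu ,
$$
where $Z_1$ is the first coordinate of $Z$. Audits are disabled, so $\zeta''$ can be the last sample. The final factor is nonnegative and integrates to $2$. Hence the first line of (8) holds with $B=C\omega\kappa e^{K/100}$.

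Put $u=\partial_\mu\bar h_i(x_t,\mu)$. Joint convexity gives $\mathbb EZ(\mu,\zeta)=(m_i(u,x_t),u)$ and
$$
m_i(u,x)\ge m_i(u,x_t)+\langle\nabla_x\bar h_i(x_t,\mu),x-x_t\rangle .
$$
By Lemma 6 and (6), the mean integrand of an ideal probe is at most
$$
\lambda\Phi\big((m_i(u,x)-\eta)/\lambda\big)\,\mathsf p(u)\,\partial_\mu^2\bar h_i(x_t,\mu),
$$
with equality at $x=x_t$. The monotone substitution $\mu\mapsto u$ turns its integral into the $i$th term of $H_\eta$. Truncation and repeated clients are handled as in Appendix A.3. Thus all of (8) holds.

*Step 3: choice of level.* Since $n\ge N^4$, we have $T^{-1/2}\le CN^{-1}e^{-K/12}$. With $\kappa\le e^{K/200}$, this gives $B\sqrt{K/T}\le Ce_\kappa$. Choose the level minimizing $\eta+B\Gamma_\eta/\sqrt T$. Call the minimum $J'$, and return $\hat x=\bar x_\eta$.

Apply Proposition 8 with a minimizer $x^\circ$ of $F_\kappa$. The left side of (12) gives $F_\kappa(\hat x)\le J'+Ce_\kappa$. By linear programming duality,
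$$
J_\kappa=\min_{\eta\in[-1,1]}\Big\{\eta+\frac\kappa n\sum_i(R_i(x^\circ)-\eta)_+\Big\}.
$$
Rounding the minimizer up to a level costs at most $1/T$. The right side of (12) then gives $J'\le J_\kappa+Ce_\kappa$. Take $\hat J=J'+Ce_\kappa$. ∎

## C Proofs of the lower bounds

### C.1 Auxiliary lemma

Let $\mathcal X=\Xi=[0,1]$ and $\varsigma=\sigma/100$. Let $\mathbb P_\theta$ put mass $(1+\theta)/2$ at $0$ and the rest at $1$. For $b\in[0,1]$, the loss
$$
\ell(x,\xi)=x(1-2\xi-b)/2\tag{13}
$$
has risk $x(\theta-b)/2$. We use the standard method of two priors with matching moments.

**Lemma C.1.** Let $\pi_0,\pi_1$ be distributions on $[-1,1]$ with the same first $\lceil K\rceil$ moments. Under hypothesis $h$, draw $y\sim\pi_h^{\otimes n}$ and give client $i$ the distribution $\mathbb P_{\varsigma y_i}$. Let $\pi_h^{\otimes n}(E_h)\ge0.9$. Suppose that the error is at least $\epsilon$ whenever $y\in E_0$ and $\hat x\le1/3$, and whenever $y\in E_1$ and $\hat x>1/3$. Then, for some $y$, the error is at least $\epsilon$ with probability at least $1/3$.

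*Proof.* Encode one client's samples as signs $v_j=1-2\xi_j$. Their density with respect to the uniform law is $\int\prod_j(1+\varsigma yv_j)\,d\pi_h(y)$. By Parseval's identity, the squared total variation distance between the two hypotheses is at most
$$
\sum_{\lceil K\rceil<j\le N}\binom Nj\varsigma^{2j}\le\sum_{\lceil K\rceil<j\le N}(e/10^4)^j .
$$
This is zero if $K=N$, and at most $e^{-8K}=n^{-8}$ otherwise. The distance for all clients together is at most $n^{-3}$. The two error probabilities therefore sum to at least $1-n^{-3}-0.2>2/3$. ∎

We also use a fact about the Chebyshev polynomial $\mathsf T_k$. Let $l_0,\dots,l_k$ be the Lagrange basis at its extremal points, transferred to an interval and numbered from one endpoint. Beyond that endpoint, each $(-1)^jl_j$ is nonnegative and increases with the distance from the interval. Their sum is the transferred polynomial $\mathsf T_k$. The first claim follows from the product formula for $l_j$, and the second from interpolation.

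For a signed measure $\chi$, we write $\chi_\pm$ for its positive and negative parts.

### C.2 Proof of Theorem 2

*Step 1: flattening the largest weights.* Let $w$ be the nondecreasing step function on $[0,1]$ that takes each value $n\alpha_i$ on an interval of length $1/n$. Replace it on $I=[1-n^{-1/4},1]$ by its average, and call the result $\tilde w$. Then $\tilde w$ is nondecreasing, $\tilde w\le n^{1/4}$ and $\int\tilde w=1$. Chebyshev's sum inequality gives $\int wq\ge\int\tilde wq$ for every nondecreasing $q$.

Put $D=\int\psi(\tilde w)$ and $m=\int_Iw\ge n^{-1/4}$. Then $\int_I\psi(w)\le2K^2m$. If $m\ge n^{-1/8}$, we have $\int_I\psi(\tilde w)\ge K^2m/64$. Otherwise $\int_I\psi(w)\le\mathsf D(\alpha)/2$ for $n\ge n_0$. In both cases $D\ge\mathsf D(\alpha)/128$.

*Step 2: a risk profile correlated with the weights.* View $\tilde w$ as a random variable with mean one. Set $\vartheta=\tilde w-1$ when $\tilde w\le2$, and $\vartheta=\min\{\log\tilde w,K\}^2$ otherwise. For an absolute constant $c_0\le1/16$, let $Y=c_0(\vartheta-\mathbb E\vartheta)$. Since $|\vartheta|\le1+\tilde w$, we have $|\mathbb E\vartheta|\le2$. With $k=\lceil K\rceil$, it follows that
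$$
-1\le Y\le2k^2,\qquad \mathbb E[\tilde wY]=c_0\mathbb E[(\tilde w-1)\vartheta]\ge c_0D/2,\qquad e^{2\sqrt{Y_+}}\le3\sqrt{1+\tilde w}.
$$
We also have $Y^2\le2c_0^2(\vartheta^2+\mathbb E\vartheta^2)$ and $\vartheta^2\sqrt{1+\tilde w}\le C\min\{\psi(\tilde w),1+\tilde w\}$. Therefore
$$
\mathbb E\big[Y^2e^{2\sqrt{Y_+}}\big]\le Cc_0^2\min\{D,1\}.\tag{14}
$$

*Step 3: matching moments on the negative half-line.* Take the Chebyshev nodes $-1=u_0>\dots>u_k=-k^2-1$, and put $P(y)=\mathsf T_k(1+2(y+1)/k^2)$. From $\mathsf T_k(\cosh v)=\cosh kv$ we obtain $0\le P'(y)\le2e^{2\sqrt{y+1}}$ for $y\ge-1$.

Let $b_j=\mathbb E[Yl_j(Y)]$. Since $\mathbb EY=0$, we have $b_j=\mathbb E[Y(l_j(Y)-l_j(0))]$, so $(-1)^jb_j\ge0$. By (14),
$$
\gamma:=\sum_j|b_j|=\mathbb E\big[Y(P(Y)-P(0))\big]\le Cc_0^2\min\{D,1\}.
$$
Fix $c_0$ so small that $\gamma\le\min\{1,c_0D/100\}$.

For a polynomial $f$ of degree at most $k$, interpolation of $(f(y)-f(0))/y$ gives $\mathbb Ef(Y)=\int f\,d\chi$, where
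$$
\chi=\delta_0+\sum_j\frac{b_j}{u_j}(\delta_{u_j}-\delta_0).
$$
This measure has total mass one, a nonnegative atom at zero, and $\int|y|\,d|\chi|=\gamma$. The mass $Z$ of $\chi_+$ lies in $[1,2]$. Hence
$$
\pi_0=\chi_+/Z,\qquad \pi_1=(\mathrm{law}(Y)+\chi_-)/Z
$$
are distributions on $[-2k^2,2k^2]$ with the same first $k$ moments.

Let $q_h$ be the quantile function of $\pi_h$, and put $\Delta=c_0D/10$. The distribution $\pi_0$ is supported on $(-\infty,0]$ and has mean at least $-\Delta/10$. To couple $\pi_1$ with $\tilde w$, use $Y$ with probability $1/Z$, and otherwise an independent draw from the normalized $\chi_-$. The rearrangement inequality then gives
$$
\int\tilde wq_1\ge(c_0D/2-\gamma)/2\ge2.4\Delta .
$$

*Step 4: finitely many clients.* Draw $y\sim\pi_h^{\otimes n}$, with empirical quantile function $\hat q$. The distance $\|\hat q-q_h\|_1$ equals the $L^1$ distance between the distribution functions, whose mean is at most $2k^2/\sqrt n$. Thus the event $E_h=\{\|\hat q-q_h\|_1\le20k^2/\sqrt n\}$ has probability at least $0.9$. For $n\ge n_0$ we have $20k^2n^{-1/4}\le0.4\Delta$.

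Order $\alpha^\star$ as $y$ is ordered, so that $\sum_i\alpha_i^\star y_i=\int w\hat q$. This choice does not depend on the samples. On $E_1$ the sum is at least $2\Delta$. On $E_0$ it is at least $\int\hat q\ge-\Delta$, and all $y_i\le0$.

Rescale $y$ by $1/(2k^2)$, and use the loss (13) with $b=\varsigma\Delta/(2k^2)$. On $E_0$ we have $J^\star\le-b/2$ and $J^{\mathtt{OSP}}\ge-b\hat x$. On $E_1$ we have $J^\star\le0$ and $J^{\mathtt{OSP}}\ge b\hat x/2$. Lemma C.1 applies with $\epsilon=b/6\ge cr\,\mathsf D(\alpha)$. ∎

### C.3 Proof of Theorem 4(ii) and (iii)

Put $s=\log\kappa$ and $k=\lceil\max\{K,s\}\rceil$. Then $\varsigma s/k\ge ce_\kappa$. We use the following consequence of Chebyshev's inequality for $n\ge n_0$: a set of prior mass at least $\kappa^{-1/2}$ contains at least $n/\kappa$ of the $y_i$, with probability at least $0.9$.

*Part (ii).* Let $v=s/k\le1$, and let $A\ge7$ be a large absolute constant. Put $\beta=1/(10A)$ and $t=\sin(\beta^2v)$. Suppose that a real polynomial $f$ of degree at most $k$ satisfies
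$$
|f|\le1\ \text{ on }[-1,0],\qquad |f(y)|\le\kappa^A(1+y/v)^2\ \text{ on }[0,1].
$$
We claim that $|f(t)|\le\sqrt\kappa$.

The function $G(z)=f(\sin vz)(\sin z/z)^2$ has type $s+2$. It is bounded by $4\kappa^A$ on $\mathbb R$ and by one on $[-1,0]$. By (9), $\log|G|\le(A+6)s$ on the unit disc. In the disc slit along $[-1,0]$, the circle has harmonic measure $\frac4\pi\arctan\beta$ at the point $\beta^2$, as the square-root map to a half-disc shows. Subharmonicity gives $\log|G(\beta^2)|\le\frac4\pi\beta(A+6)s\le s/4$. Since $(\beta^2/\sin\beta^2)^2\le\kappa^{1/4}$, the claim follows.

By the Hahn–Banach and Riesz theorems, some signed measure $\chi$ on $[-1,1]$ represents evaluation at $t$ on all polynomials of degree at most $k$, with
$$
|\chi|([-1,0])+\kappa^A\int_{(0,1]}(1+y/v)^2\,d|\chi|\le\sqrt\kappa .
$$
The mass $Z$ of $\chi_+$ lies in $[1,\sqrt\kappa]$. The priors $\pi_0=\chi_+/Z$ and $\pi_1=(\delta_t+\chi_-)/Z$ share $k$ moments. We have $\pi_1(\{t\})\ge\kappa^{-1/2}$. Because $t\ge\beta^2v/2$, a large enough $A$ also gives
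$$
\kappa\int y_+^2\,d\pi_0\le v^2\kappa^{3/2-A}\le t^2/100 .
$$

Let $S(y)=\max_{\alpha\in\mathcal A_\kappa}\sum_i\alpha_iy_i$. Under $\pi_1$, we have $S(y)\ge t$ with probability at least $0.9$. Under $\pi_0$, Cauchy–Schwarz gives $S(y)\le(\frac\kappa n\sum_i(y_i)_+^2)^{1/2}$. By Markov's inequality, this is at most $t/3$ with probability at least $0.9$.

Use (13) with $b=2\varsigma t/3$. On these two events, $F_\kappa$ is linear with slope at least $\varsigma t/6$ and at most $-\varsigma t/6$, respectively. Lemma C.1 applies with $\epsilon=\varsigma t/18\ge ce_\kappa$.

*Part (iii).* Let $f(\xi)=\min\{\xi,\frac3{10}-\frac\xi5\}$. The dual objective for maximizing $\mathbb Ef$ over the ball of radius $1/8$ around $\mathbb P_\theta$ is affine in $\mu$ on $[0,\frac15]$ and on $[\frac15,1]$. Its values at $\mu=0,\frac15,1$ are $\frac14$, $\frac7{40}+\frac\theta{20}$ and $\frac7{40}-\frac\theta{20}$. The worst-case mean is therefore $\frac7{40}-\frac{|\theta|}{20}$.

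Put $t=s/(6k)$ and $\ell(x,\xi)=x\big(f(\xi)-\frac7{40}+\frac{\varsigma t}{40}\big)$. Then
$$
R_i(x)=\frac{\varsigma x}{20}\Big(\frac t2-|y_i|\Big).
$$
Take the Chebyshev nodes $t^2=u_0<\dots<u_k=1$, and let $\chi=\sum_jl_j(0)\delta_{u_j}$. This measure represents evaluation at zero up to degree $k$. Moreover, $l_0(0)\ge1$, and the mass $Z$ of $\chi_+$ satisfies
$$
Z\le\mathsf T_k\Big(\frac{1+t^2}{1-t^2}\Big)\le\Big(\frac{1+t}{1-t}\Big)^k\le e^{3kt}=\sqrt\kappa .
$$
Let $\pi_0$ and $\pi_1$ be the laws of $\pm\sqrt u$, with a fair sign, for $u\sim\chi_+/Z$ and $u\sim(\delta_0+\chi_-)/Z$. They share at least $k$ moments.

Under $\pi_0$ we have $|y|\ge t$, with mass at least $\kappa^{-1/2}$ on $|y|=t$. Under $\pi_1$, the point zero has mass at least $\kappa^{-1/2}$. Hence, with probability at least $0.9$, the functions $F_\kappa$ and $\max_iR_i$ coincide. They equal $-\varsigma tx/40$ under $\pi_0$ and $\varsigma tx/40$ under $\pi_1$. Lemma C.1 applies to the error $F_\kappa(\hat x)-J^\star$ with $\epsilon=\varsigma t/120\ge ce_\kappa$. ∎
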